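# ON THE LIMITS OF SUPER-EFFICIENCY AT A ZERO OF THE SPECTRAL DENSITY OF A NONLINEAR TIME SERIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kernel estimators of a spectral density can converge faster than usual where the density vanishes. We determine how much faster, at frequency zero and uniformly over series whose physical dependence measures of order $p\ge4$ have a bounded sum. For smooth, compactly supported lag windows and bandwidths $h\asymp n^{-\delta}$, $0<\delta\le1/2$, we find the exact order of the largest variance at a quadratic zero. When $p=4$ it is $1/(nh\log^2h)$, so the gain is only logarithmic. We also find, over Hölder classes, the smallest value of the spectral density that any test can distinguish from zero. This rate is sharp up to constants, except for a logarithmic gap when $p=6$ and the smoothness exceeds two. An application to moving average unit roots is given.

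*Key words and phrases.* Kernel smoothing, logarithmic Sobolev inequality, minimax testing, overdifferencing, physical dependence.

## 1. INTRODUCTION

The usual large-sample variance of a kernel spectral estimator is proportional to the square of its target, and so degenerates at a zero of the spectrum. Such zeros occur in practice, since differencing a stationary series with bounded spectral density produces one at the origin. Tests and limit theory for this situation are developed in [8] [10] [11] [12].

To fix the setting, let
$$X_t=R(\dots,\varepsilon_{t-1},\varepsilon_t),\qquad EX_t=0,\qquad E|X_t|^p<\infty,$$
where the $\varepsilon_t$ are i.i.d. and $4\le p<\infty$. Let $X_{t,0}$ be $X_t$ with $\varepsilon_0$ replaced by an independent copy, and let $\delta_{j,p}=\|X_j-X_{j,0}\|_p$ be the physical dependence measure of Wu [17]. Write $\gamma$ for the autocovariance and $f$ for the spectral density. The kernel estimator of $f(0)$, in lag-window form, is
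$$\hat f_n=\frac1{2\pi n}\sum_{s,t=1}^n\kappa(h(t-s))X_sX_t. \tag{1.1}$$
Throughout, $\kappa$ is even, vanishes outside $[-1,1]$, satisfies $\kappa(0)=1$, and has a Lipschitz second derivative on $\mathbb R$. Parzen's window is an example.

The closest earlier work is that of Paparoditis and Politis [12]. At a quadratic zero they give the variance order $1/n$ or $h^3/n$, the latter when the fourth order cumulant spectrum $f_4$ also vanishes there. They state the corresponding central limit theorems under summability of $\delta_{j,4}$ and of the fourth cumulants. They also propose testing $f(0)=0$ by means of $\hat f_n$, and leave the choice of bandwidth open. For probability densities of smoothness at most two, the minimax rates near a zero were found by Patschkowski and Rohde [13]. For spectral densities, Pötscher [15] showed that uniform inference fails over classes without quantitative regularity. To our knowledge, the rates at a spectral zero have not been determined for nonlinear series under physical dependence.

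We show that these rates are governed by
$$r=\frac p{p-2}\in(1,2].$$
The least favorable series contain rare, long bursts of volatility. A burst is triggered by a moderate deviation of many innovations, so that no single innovation has much influence. The upper bounds show that the logarithmic cost of such a trigger cannot be avoided.

Section 2 treats the estimator (1.1), and Section 3 treats arbitrary tests. Section 4 contains the proofs. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the parameters of the class, the window, and the constants in the bandwidth.

## 2. THE KERNEL ESTIMATOR

**2.1. Asymptotic Results.** For $0\le\alpha\le1$ and $D>0$, let $\mathcal Z_\alpha$ be the class of series with
$$\sum_{j\ge0}(j+1)^\alpha\delta_{j,p}\le D,\qquad f(\lambda)\le D\lambda^2 .$$
Define
$$V_n=\frac{h^3}{n}\big\{h^{2-2\alpha}\log(1/h)\big\}^{-r}\ \text{ if }\alpha<1,\qquad V_n=\frac{h^3}n\ \text{ if }\alpha=1 .$$

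**Theorem 2.1.** *Let $h\asymp n^{-\delta}$, where $0<\delta\le1/2$ if $\alpha=0$ and $0<\delta\le1/5$ if $\alpha>0$. Then, as $n\to\infty$,*
$$\sup_{\mathcal Z_\alpha}\operatorname{Var}(\hat f_n)\asymp V_n .$$
*The order is unchanged if the supremum is restricted to series with $f(\lambda)$ proportional to $|1-e^{i\lambda}|^2$.*

Consider plain summability, $\alpha=0$. For $p=4$ we have $V_n=1/(nh\log^2h)$, which improves on the ordinary order $1/(nh)$ by a squared logarithm only. The variance is uniformly $O(1/n)$ if and only if $p\ge6$. As $p\to\infty$, the power of $h$ approaches that in $h/n$, the order found in [12] for a *probability density* estimator at a quadratic zero. Whatever the value of $p$, the order $h^3/n$ holds uniformly only at $\alpha=1$.

The loss is also present for a single series, and in probability.

**Theorem 2.2.** *Let $h\asymp n^{-\delta}$ with $0<\delta\le1/5$, and let $0<\omega_n\to0$. There is a series in $\mathcal Z_\alpha$, not depending on $n$, with $f(\lambda)=c|1-e^{i\lambda}|^2$ for some $c>0$, such that*
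$$\frac{\hat f_n-E\hat f_n}{\omega_n\sqrt{V_n}}$$
*is not bounded in probability. If $p\ge6$, its fourth cumulants are absolutely summable and $f_4(0,0,0)=0$.*

**2.2. An Application.** Take $p=6$, $\alpha=0$, $h=n^{-1/5}$, $\omega_n=(\log n)^{-1/4}$ and Parzen's window. The series of Theorem 2.2 meets the hypotheses of the case $f_4(0,0,0)=0$ of Theorem 3.2 in [12]. Yet $\sqrt n\,(\log n)(\hat f_n-E\hat f_n)$ is not bounded in probability. The normalization $\sqrt{n/h^3}$ stated there therefore needs further assumptions. The reason is that the cumulant contribution to the variance can be $o(1/n)$ without being $O(h^3/n)$. This remark concerns the 2012 version of [12]; we make no claim about the statements in the journal version.

## 3. DETECTION OF A ZERO BY ARBITRARY TESTS

**3.1. Asymptotic Results.** For $\beta>0$, let $l$ be the largest integer below $\beta$. Let $\|f\|_\beta$ be the sum of the supremum norms of $f,\dots,f^{(l)}$ and the Hölder constant of order $\beta-l$ of $f^{(l)}$, with $f$ extended periodically. Let $\mathcal C_\beta$ be the class of series with
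$$\sum_{j\ge0}\delta_{j,p}\le D,\qquad \|f\|_\beta\le D .$$
With the infimum taken over all tests based on $X_1,\dots,X_n$ and the suprema over $\mathcal C_\beta$, put
$$\mathcal R_n(\rho)=\inf_\phi\Big\{\sup_{f(0)=0}E\phi+\sup_{f(0)\ge\rho}E(1-\phi)\Big\}.$$
We call $\rho_n$ the *detection boundary* if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathcal R_n(t\rho_n)=0\quad\text{and}\quad\lim_{t\to0}\liminf_{n\to\infty}\mathcal R_n(t\rho_n)=1. \tag{3.1}$$
Let $N=n(\log n)^r$ and $b=\min(\beta,2)$, and define
$$\begin{aligned}
h_n&=N^{-1/(rb+1)}, &\rho_n&=h_n^{\,b} &&\text{if }\beta\le2\text{ or }p\ge6,\\
h_n&=N^{-1/(2\beta+2r-3)}, &\rho_n&=h_n^{\,\beta} &&\text{if }\beta>2\text{ and }p<6 .
\end{aligned} \tag{3.2}$$

**Theorem 3.1.**

(i) *Let $\kappa$ be infinitely differentiable and equal to one near the origin, and let $h=h_n$. Then, uniformly over $\mathcal C_\beta$,*
$$E(\hat f_n-f(0))^2\lesssim\rho_n\{\rho_n+f(0)\}.$$
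*The test that rejects when $\hat f_n>t\rho_n/2$ achieves the first relation in (3.1).*

(ii) *Unless $p=6$ and $\beta>2$, the second relation in (3.1) also holds, so $\rho_n$ is the detection boundary. If $p=6$ and $\beta>2$, it holds with $n^{-1/2}(\log n)^{-3}$ in place of $\rho_n$.*

(iii) *If $p\ge6$ and $\beta\ge2$, part (ii) remains true when the class is also required to satisfy $\sum_{i,j,k}|\operatorname{cum}(X_0,X_i,X_j,X_k)|\le D$.*

The windows in (i) are smooth versions of the flat-top windows of [14]. In the exceptional case the boundary lies between $n^{-1/2}(\log n)^{-3}$ and $n^{-1/2}(\log n)^{-3/4}$, and we have not determined the power of the logarithm. In all other cases the proof of (ii) also shows that no estimator has error $o_P(\rho_n)$ uniformly over $f(0)\le\rho_n$.

For $p=4$ and every $\beta$, the boundary is
$$\rho_n=(n\log^2n)^{-\beta/(2\beta+1)},$$
the classical nonparametric rate improved by a logarithm. For $p>6$, smoothness beyond two derivatives is of no use. Since $\delta_{j,4}\le\delta_{j,6}$, part (iii) also applies to uniform versions of the assumptions of [12]. Under those assumptions no procedure improves on $n^{-1/2}$ by a power of $n$.

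The theorem bears on the bandwidth $h\asymp n^{-1/5}$ suggested in [12] for this test. For $\beta=2$, our $h_n$ has that order, up to a logarithm, when $p=4$. Its exponent moves to $1/3$ as $p\to\infty$.

The mean need not be known. By (4.1) below, centering at the sample mean changes (1.1) by $O(1/(nh))$ in $L_2$, which is $o(\rho_n)$ for $h=h_n$.

**3.2. An Application.** Suppose that the autocovariances are known to vanish beyond lag one. Let $\mathcal C_\infty$ denote the class of such series with $\sum_j\delta_{j,p}\le D$.

**Theorem 3.2.** *The detection boundary over $\mathcal C_\infty$ is $n^{-1/2}$ if $4\le p<6$, and $N^{-2/(2r+1)}$ if $p>6$.*

These series have the form $X_t=e_t-\theta e_{t-1}$ with $|\theta|\le1$ and uncorrelated $e_t$. If $\gamma(0)$ is bounded away from zero, as it is in our lower bound, then $f(0)\asymp(1-\theta)^2$. With Gaussian $e_t$, the relevant distance from the unit root is $1-\theta\asymp1/n$; see [6]. Over $\mathcal C_\infty$ it is $n^{-1/4}$ for $p<6$ and $N^{-1/(2r+1)}$ for $p>6$. It never reaches $n^{-1/3}$, although the spectrum has only two parameters.

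## 4. PROOFS

We use the following consequence of Burkholder's inequality; see [9] [17]. For a centered series of the form in Section 1 and $q\ge2$,
$$\Big\|\sum_tc_tX_t\Big\|_q\le C_q\Big(\sum_t|c_t|^2\Big)^{1/2}\sum_j\delta_{j,q}. \tag{4.1}$$
Put $\ell(x)=\log(e+1/x)$ and $\Lambda(x)=x^{2-r}\ell(x)^{-r}$. For $T\ge1$ we have $\ell(x)\le(1+\log T)\ell(Tx)$, and therefore
$$\Lambda(Tx)\lesssim T\Lambda(x). \tag{4.2}$$

The first three lemmas give the upper bounds. We follow the semigroup proof [5] of Talagrand's variance inequality [16]. That proof uses hypercontractivity, which fails on general product spaces; see [7] for a substitute based on generalized influences. We use instead the next lemma, proved by the dyadic slicing method of [2]. A superscript $(i)$ means that the $i$th variable is replaced by an independent copy.

**Lemma 4.1.** *There are $v_0\in(0,1)$ and $C$, depending only on $p$, with the following property. Let $Y\ge0$ be a function in $L_p$ of finitely many independent variables. Suppose that $EY^2\le v$ and $\sum_i\|Y-Y^{(i)}\|_p^p\le\sqrt v$, where $0<v\le v_0$. Then*
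$$EY^p\le\frac{C\,\mathcal D(Y)}{\log(1/v)}+Cv^{1/4},\qquad \mathcal D(Y)=\sum_iE\big[(Y\vee Y^{(i)})^{p-2}(Y-Y^{(i)})^2\big].$$

**Proof:** Let $\theta=v^{1/(4p)}$, and choose $v_0$ so that $\theta\le1/(4e)$. Let $u$ be a function of the variables with values in $[0,1]$ and $Eu^2\le\theta^2$. Put $Z=(u+\theta)^2$ and $\operatorname{Ent}Z=E[Z\log(Z/EZ)]$. Entropy is at most the sum of the expected entropies in the single variables [3, Chapter 4]. Jensen's inequality in each variable then gives
$$\operatorname{Ent}Z\le\tfrac12\sum_iE(Z-Z^{(i)})(\log Z-\log Z^{(i)}).$$
For $x\ge y\ge\theta$,
$$(x^2-y^2)\log(x/y)\le(x-y)^2\{2+(x-y)/\theta\}\le3(x-y)^2+\theta^{2-p}(x-y)^p .$$
On the other hand, $\operatorname{Ent}Z$ is the mean of the nonnegative variable $Z\log(Z/EZ)-Z+EZ$. Since $EZ\le4\theta^2$, this variable is at least $\log(1/\theta)$ on $\{u=1\}$. Hence
$$P(u=1)\log(1/\theta)\le\sum_iE\big[3(u-u^{(i)})^2+\theta^{2-p}|u-u^{(i)}|^p\big]. \tag{4.3}$$

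Apply this to $u_k=\min\{1,(2^{-k}Y-1)_+\}$ for the integers $k$ with $2^k\ge v^{1/4}$. This is allowed because $Eu_k^2\le P(Y>2^k)\le\sqrt v\le\theta^2$. We have $\sum_k2^k|u_k-u_k^{(i)}|\le|Y-Y^{(i)}|$, and $u_k\ne u_k^{(i)}$ implies $2^k\le Y\vee Y^{(i)}$. Multiplying (4.3) by $2^{kp}$ and summing gives
$$\log(1/\theta)\sum_k2^{kp}P(Y\ge2^{k+1})\le3\mathcal D(Y)+\theta^{-p}\sqrt v=3\mathcal D(Y)+v^{1/4}.$$
Finally, $Y^p\le4^pv^{p/4}+4^p\sum_k2^{kp}\mathbf 1(Y\ge2^{k+1})$. $\square$

**Lemma 4.2.** *Let $W_t$ be a centered series of the form in Section 1, with dependence measures $d_j$ of order $p$. Suppose that, for some $B>0$, $M\ge1$ and $v\ge M^{-2}$,*
$$\sup_jd_j\le BM^{-1/2},\qquad\sum_jd_j\le BM^{1/2},\qquad EW_0^2\le B^2v .$$
*Then $\operatorname{Var}(\sum_{t=1}^nW_t^2)\lesssim B^4nM\Lambda(v)$.*

**Proof:** Take $B=1$. The variables $E(W_t\mid\varepsilon_{t-J},\dots,\varepsilon_t)$ satisfy the same hypotheses and converge to $W_t$ in $L_p$ as $J\to\infty$. We may thus assume that only finitely many innovations are involved.

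Let $P_s$ be the Markov operator that keeps each innovation with probability $e^{-s}$ and resamples it otherwise. Its generator is $\sum_i(E_i-I)$, where $E_i$ integrates out $\varepsilon_i$. For $0\le F\in L_a$, $a\ge2$, and $g=P_sF$, symmetrization gives
$$\frac d{ds}Eg^a=-\frac a2\sum_iE\big[(g^{a-1}-(g^{(i)})^{a-1})(g-g^{(i)})\big]. \tag{4.4}$$
Put $Y_{t,s}=(P_sW_t^2)^{1/2}$ and $\varphi(s)=EY_{0,s}^p$. Then $EY_{t,s}^2\le v$. Use the same resampling before and after $\varepsilon_i$ is replaced. The two results can differ only if the $i$th variable is kept, so the inequalities of Minkowski and Jensen give
$$\|Y_{t,s}-Y_{t,s}^{(i)}\|_p\le e^{-s/p}d_{t-i}.$$
Since $1/(2r)+1/p=1/2$, Hölder's inequality gives
$$\|Y_{t,s}^2-(Y^{(i)}_{t,s})^2\|_2\le2\|Y_{0,s}\|_{2r}\,e^{-s/p}d_{t-i},\qquad \|Y_{0,s}\|_{2r}^2\le v^{2-r}\varphi(s)^{2(r-1)/p}.$$
Integrate (4.4) with $a=2$ and $F=\sum_tW_t^2$, and use $\sum_i(\sum_{t=1}^nd_{t-i})^2\le nM$. This yields
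$$\operatorname{Var}F\le4nMv^{2-r}\int_0^\infty e^{-2s/p}\varphi(s)^{2(r-1)/p}\,ds. \tag{4.5}$$
As $\sum d_j^2\le1$, Burkholder's inequality gives $\varphi(s)\le\varphi(0)\lesssim1$. This settles the case $v>v_0$.

Let $v\le v_0$ and $L=\log(1/v)$. Since $\sum d_j^p\le M^{1-p/2}\le\sqrt v$, Lemma 4.1 applies to every $Y_{0,s}$. By Hölder's inequality $\mathcal D(Y_{0,0})\le2\varphi(0)^{1-2/p}$, so the lemma gives $\varphi(0)\lesssim L^{-p/2}$. Next, (4.4) with $a=p/2$ and the lemma give
$$\varphi'(s)\le-\mathcal D(Y_{0,s})\le-(L/C)\{\varphi(s)-Cv^{1/4}\}.$$
Thus $\varphi(s)\lesssim L^{-p/2}e^{-Ls/C}+v^{1/4}$. The integral in (4.5) is therefore at most a constant times $L^{-(r-1)}L^{-1}+v^{(r-1)/(2p)}\lesssim L^{-r}$. $\square$

**Lemma 4.3.** (i) *Let $h\to0$ and $nh\to\infty$. If $\sum_j\delta_{j,p}\le D$ and $f(\lambda)\le f(0)+D|\lambda|^b$ for some $0<b\le2$, then*
$$\operatorname{Var}(\hat f_n)\lesssim(nh)^{-1}\Lambda(f(0)+h^b)+(nh)^{-2}.$$
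(ii) *Under the assumptions of Theorem 2.1, $\operatorname{Var}(\hat f_n)\lesssim V_n$ on $\mathcal Z_\alpha$.*

**Proof:** Choose a smooth $w$ that is positive on $(0,2)$ and zero elsewhere. Then $\kappa_0(y)=\int w(x)w(x+y)dx$ is smooth and positive on $[-1,1]$. The function $\kappa/\kappa_0$, extended by zero, has three weak derivatives in $L_2$. Hence
$$\kappa(y)=\kappa_0(y)\int e^{iuy}\mu(u)du\quad\text{with}\quad\int(1+u^2)|\mu(u)|du<\infty .$$
It follows that
$$\hat f_n=\frac1{2\pi n}\iint|W_{x,u}|^2dx\,\mu(u)du,\qquad W_{x,u}=\sqrt h\sum_{t=1}^nw(h(x-t))e^{iuh(x-t)}X_t .$$
Split the $x$-integral into the interior $[\lceil2/h\rceil,n)$ and the rest, on which the integrand has support of length $O(1/h)$. We bound the standard deviation of each part by Minkowski's integral inequality.

In the interior the sum may be extended to all $t\in\mathbb Z$. Write $x=y+j$ with $y\in[0,1)$. For fixed $y$ and $u$, the real and imaginary parts are stationary series $W_j=\sum_{l\ge0}c_lX_{j-l}$. They have $O(1/h)$ nonzero coefficients, with $|c_l|\lesssim h^{1/2}$ and $|c_l-c_{l-1}|\lesssim(1+|u|)h^{3/2}$. On $[-\pi,\pi]$ we have $|\lambda|^b\lesssim h^b(1+h^{-2}|1-e^{i\lambda}|^2)$, so Parseval's identity gives
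$$EW_j^2\lesssim(f(0)+h^b)\sum c_l^2+h^{b-2}\sum(c_l-c_{l-1})^2\lesssim(1+u^2)(f(0)+h^b). \tag{4.6}$$
Apply Lemma 4.2 with $M=1/h$, $B\asymp1$ and $v=(1+u^2)(f(0)+h^b)$, and then (4.2). This gives the first term in (i). The remaining part has variance $O((nh)^{-2})$, because $\|W_{x,u}\|_p\lesssim1$ by (4.1).

For (ii) with $\alpha=0$, take $f(0)=0$ and $b=2$. The interior contributes $(nh)^{-1}\Lambda(h^2)\asymp V_n$. Outside the interior the coefficients have at most two additional jumps of size $O(\sqrt h)$, so (4.6) becomes $E|W_{x,u}|^2\lesssim(1+u^2)h$. Interpolation with $L_p$ gives $E|W_{x,u}|^4\lesssim\{(1+u^2)h\}^{2-r}$. This part thus has variance $O((nh)^{-2}h^{2-r})$, which is $o(V_n)$ since $\delta(3-r)<1$.

Now let $\alpha>0$. Because $f(\lambda)\le D\lambda^2$, the limit $Y_t=\lim_{\varrho\uparrow1}\sum_{l\ge0}\varrho^lX_{t-l}$ exists in $L_2$. Approximating $Y_0$ by functions of finitely many innovations shows that $Y_t-Y_{t,0}=\sum_{j=0}^t(X_j-X_{j,0})$ tends to zero in $L_2$. Hence $\sum_{t\ge0}(X_t-X_{t,0})=0$, and
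$$W_j-W_{j,0}=\sum_{t\ge0}(c_{j-t}-c_j)(X_t-X_{t,0}).$$
Here $|c_{j-t}-c_j|\lesssim h^{1/2}\{(1+|u|)ht\}^\alpha$, and for each $t$ this difference is nonzero for $O(1/h)$ values of $j$. Lemma 4.2 therefore applies with $M=1/h$, $B\asymp\{(1+|u|)h\}^\alpha$ and $v=\{(1+|u|)h\}^{2-2\alpha}$. By (4.2), the standard deviation grows in $u$ at most like $(1+|u|)^{1+\alpha}$, which is integrable against $|\mu|$. The interior has variance $\lesssim(nh)^{-1}h^{4\alpha}\Lambda(h^{2-2\alpha})\asymp V_n$. For the rest, $(nh)^{-2}\lesssim h^3/n\lesssim V_n$ because $\delta\le1/5$. $\square$

We turn to the series used in the lower bounds. Fix an integer $m\ge1$ and $x>0$, and put
$$\nu=\min\{1,(x\ell(x))^r\}.$$
Let $\varepsilon_t=(\zeta_t,\chi_t,\eta_t)$ have independent components, with $\zeta_t,\chi_t$ standard normal and $\eta_t$ a random sign. Define
$$\bar\zeta_t=m^{-1/2}\sum_{i=0}^{m-1}\zeta_{t-i},\qquad\bar\chi_t=m^{-1/2}\sum_{i=0}^{m-1}\chi_{t-i},\qquad T_t=\max_{0\le l<m}\bar\zeta_{t-l}.$$
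Let $\bar\Phi$ be the standard normal tail. If $\nu>\bar\Phi(1)$, put $\sigma_t=1$. Otherwise choose $z\ge1$ and $y_0$ with $\bar\Phi(z)=P(T_t>y_0)=\nu$, and put $\sigma_t=\min\{1,z(T_t-y_0)_+\}$. Then
$$\xi_t=\eta_t\sigma_te^{\bar\chi_t}/\|\sigma_0e^{\bar\chi_0}\|_2$$
is an uncorrelated sequence of unit variance. A *burst series with parameters $(m,x)$* is $U_t=\sum_{l=0}^{2m-1}a_l\xi_{t-l}$, where $|a_l|\le1/m$. Write $\mathbf U=(U_1,\dots,U_n)$.

**Lemma 4.4.** *A burst series has the following properties, for $n\ge m$.*

(i) *Its dependence measures satisfy $\delta_{j,p}\lesssim(1+x^{-1/2})/m$, and vanish for $j\ge4m$.*

(ii) *There is a set $S\subset\mathbb Z$, determined by the $\zeta_t$, with $E|S|\lesssim n\nu$, such that adding $y/\sqrt m$ to each $\chi_i$, $i\in S$, multiplies $\mathbf U$ by $e^y$.*

(iii) *$P(\mathbf U\ne0)\lesssim n\nu/m$, and the Kullback–Leibler divergence between the laws of $e^y\mathbf U$ and $\mathbf U$, in either order, is $\lesssim y^2n\nu/m$.*

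(iv) *$\sum_{i,j,k}|\operatorname{cum}(U_0,U_i,U_j,U_k)|\lesssim m/\nu$. The sum without absolute values is zero if $\sum a_l=0$.*

**Proof:** (i) Suppose first that $\nu\le\bar\Phi(1)$. Adding $y/\sqrt m$ to the $2m-1$ variables in $T_t$ adds $y$ to $T_t$, and this shift has Euclidean length at most $\sqrt2|y|$. The Neyman–Pearson lemma gives, for $y\ge0$,
$$P(T_t>y_0+y)\ge\bar\Phi(z+\sqrt2y),\qquad P(T_t>y_0-y)\le\bar\Phi(z-\sqrt2y). \tag{4.7}$$
The normal hazard rate at $y$ is at most $1+y_+$. Hence $E\sigma_t^2\ge\bar\Phi(z+\sqrt2/z)\gtrsim\nu$. We claim that
$$\|\sigma_j-\sigma_{j,0}\|_p\lesssim zm^{-1/2}\nu^{1/p}. \tag{4.8}$$
For $z>\sqrt m$ this follows from $\|\sigma_j\|_p\le\nu^{1/p}$. For $z\le\sqrt m$, let $T^\circ$ be $T_j$ with $\zeta_0$ set to zero. Since $T_j$ is nondecreasing in $\zeta_0$, we have $P(T^\circ>y)\le2P(T_j>y)$ for all $y$. Also $T_j\le T^\circ+|\zeta_0|/\sqrt m$. By (4.7),
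$$P(T_j>y_0\mid\zeta_0)\le2\bar\Phi\big(z-\sqrt{2/m}\,|\zeta_0|\big)\le2\nu e^{3|\zeta_0|}.$$
The difference $|\sigma_j-\sigma_{j,0}|$ is at most $zm^{-1/2}|\zeta_0-\zeta_0'|$, where $\zeta_0'$ is the copy. It vanishes unless $T_j$ or $T_{j,0}$ exceeds $y_0$. This proves (4.8).

Now $z^2\le2\log(1/\nu)\le2r\ell(x)$ and $\nu^{1/p-1/2}=(x\ell(x))^{-1/2}$. Replacing $\chi_0$ changes $e^{\bar\chi_j}$ by $O(m^{-1/2})$ in $L_p$. Consequently
$$\|\xi_0\|_p\lesssim1+x^{-1/2},\qquad\big\||\xi_j|-|\xi_{j,0}|\big\|_p\lesssim m^{-1/2}(1+x^{-1/2}),$$
and these bounds also hold when $\sigma_t=1$. Assertion (i) follows from Khintchine's inequality and the identity
$$U_j-U_{j,0}=a_j(\xi_0-\xi_{0,0})+\sum_{s=1}^{2m}a_{j-s}\eta_s(|\xi_s|-|\xi_{s,0}|).$$

(ii) Let $S$ be the union of the integer intervals $(t-m,t]$ over those $t\in(-2m,n]$ with $\sigma_t\ne0$. The scaling property is immediate, and $S\subset(-3m,n]$. This suffices if $\nu>\bar\Phi(1)$. Otherwise $i\in S$ implies $T_i\vee T_{i+m}>y_0$, so $E|S|\le8n\nu$.

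(iii) If $\mathbf U\neq0$ then $|S|\ge m$. Given the $\zeta_t$, the Gaussian shift in (ii) has divergence $y^2|S|/(2m)$. Passing to a function of the innovations cannot increase the divergence.

(iv) A fourth cumulant of $\xi$ vanishes unless its indices agree in pairs and lie within distance $2m$ of each other. Each is $O(E\xi_0^4)=O(1/\nu)$. Filtering multiplies the absolute sum by at most $(\sum|a_l|)^4\le16$, and the signed sum by $(\sum a_l)^4$. $\square$

We use two filters with $m=2^k$. The *box filter* equals $1/m$ on $[0,m)$ and has squared gain
$$F_k(\lambda)=\frac{\sin^2(m\lambda/2)}{m^2\sin^2(\lambda/2)}=\sum_s\pi_k(s)e^{is\lambda},\qquad \pi_k(s)=\frac{(1-|s|/m)_+}m .$$
The *Haar filter* equals $1/(2m)$ on $[0,m)$ and $-1/(2m)$ on $[m,2m)$. Its squared gain is
$$H_k=F_k\sin^2(m\lambda/2)=F_k-F_{k+1}=4^{k-1}F_k^2\,|1-e^{i\lambda}|^2. \tag{4.9}$$

**Lemma 4.5.** *Let finitely many numbers $A_k$ satisfy $\sum4^kA_k^2\le C_1$. There is a centered Gaussian series $G$ with $\sum(j+1)\delta_{j,p}\lesssim\sqrt{C_1}$ and spectral density*
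$$(2\pi)^{-1}\Big\{C_1|1-e^{i\lambda}|^2-\sum A_k^2H_k(\lambda)\Big\}.$$

**Proof:** Let $\|\cdot\|_*$ be the sum of the absolute Fourier coefficients, a submultiplicative norm, and let $\Delta=1-e^{i\lambda}$. By (4.9), the expression in braces is $C_1|\Delta|^2(1-\Psi)$ with $\Psi=C_1^{-1}\sum4^{k-1}A_k^2F_k^2$. Since $\|F_k\|_*=1$, we have $\|\Psi\|_*\le1/4$. Write $\psi=\log(1-\Psi)=\sum\psi_je^{ij\lambda}$ and $\psi_+=\psi_0/2+\sum_{j\ge1}\psi_je^{ij\lambda}$. Let $G$ be the one-sided moving average of i.i.d. standard normals with transfer function $\sqrt{C_1}\,\Delta e^{\psi_+}$. It has the required spectrum, and $\|e^{\psi_+}\|_*\le4/3$.

It remains to bound $\|(\Delta e^{\psi_+})'\|_*\le\frac43(1+\|\Delta\psi_+'\|_*)$. The function $\Delta\psi_+'$ is the positive-frequency part of $\Delta\psi'=-\Delta\Psi'/(1-\Psi)$. The latter has bounded norm because $\|\Delta(F_k^2)'\|_*\le2\|\Delta F_k\|_*\|F_k'\|_*\le4$. $\square$

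Below, different summands of a series are independent. Their innovations are stacked into one sequence, so dependence measures are subadditive. It suffices to bound the norms defining a class by some constant, since multiplying the series by a small fixed number then gives the bound $D$. Write $Q(X)$ for the quadratic form (1.1).

**Proof of Theorem 2.1:** The upper bound is Lemma 4.3(ii). For the lower bound, let $J_k=\sum_s\kappa(hs)\pi_k(s)$. Then $|J_k-1|\lesssim2^kh$ and $|J_k|\lesssim(2^kh)^{-1}$. So $J_k$ falls from above $3/4$ to below $1/4$ in a bounded number of steps, and there is a $k$ with $m=2^k\asymp1/h$ and $J_k-J_{k+1}\gtrsim1$.

Let $U$ be the Haar burst series with parameters $(m,h^{2-2\alpha})$. Then $V_n\asymp h^3/(n\nu)$ and
$$EQ(U)=(2\pi)^{-1}(J_k-J_{k+1})+O(m/n)\gtrsim1. \tag{4.10}$$
Put $X^{[n]}=G+hU$, with $G$ given by Lemma 4.5 for $A_k=h$ and a fixed $C_1$. Its spectral density is $C_1|1-e^{i\lambda}|^2/(2\pi)$. By Lemma 4.4(i), $\sum(j+1)^\alpha\delta_{j,p}\lesssim1+hm^\alpha h^{\alpha-1}\lesssim1$.

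Let $Z=m^{-1/2}\sum_{i\in S}\chi_i$. Then $EZ=0$ and $EZ^2\lesssim n\nu/m$. Gaussian integration by parts in the $\chi_i$ and Lemma 4.4(ii) give
$$E[Q(X^{[n]})Z]=E\,\frac d{dy}Q(G+e^yhU)\Big|_{y=0}=2h^2EQ(U).$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}Q(X^{[n]})\gtrsim h^4m/(n\nu)\asymp V_n$. $\square$

**Proof of Theorem 2.2:** Keep this notation and let $\tau=\sqrt{V_n}/h^2\asymp(nh\nu)^{-1/2}$. Since $\nu\gtrsim h^4\log(1/h)$ and $\delta\le1/5$, we have $\tau\to0$. By (4.9), Lemma 4.3(ii) applies to $hU$, so $\operatorname{Var}Q(U)\lesssim\tau^2$. We first show that, for some $c_0>0$ and all large $n$,
$$P(|Q(U)-a|>\tau)\ge c_0\quad\text{for every }a\in\mathbb R. \tag{4.11}$$
Suppose that this probability is below $1/2$. Then $|a-EQ(U)|\lesssim\tau$ by Chebyshev's inequality. Take $y=T\tau$ with $T$ a large constant. As $Q(e^yU)=e^{2y}Q(U)$, (4.10) and Chebyshev's inequality give $P(|Q(e^yU)-a|>\tau)\ge1/2$. By Lemma 4.4(iii), the laws $P_1$ of $e^y\mathbf U$ and $P_0$ of $\mathbf U$ have divergence $O(T^2)$. Now (4.11) follows from the inequality $P_1(A)\log(1/P_0(A))\le\mathrm{KL}(P_1,P_0)+\log2$, valid for every event $A$.

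If $X'$ is independent of $U$ and has the same law as $-X'$, then the identity
$$Q(X'+tU)+Q(-X'+tU)=2Q(X')+2t^2Q(U)$$
and (4.11) give $P(|Q(X'+tU)-a|>t^2\tau)\ge c_0/2$ for all $a$ and $t>0$.

Choose $n_i\uparrow\infty$ with $\omega_{n_i}\le8^{-i}$, and let $X=\sum_{i\ge1}2^{-i}X^{[n_i]}$. This series has the required spectrum and dependence bound. At $n=n_i$ the last inequality applies with $t=2^{-i}h$ and $a=E\hat f_n$. Since $t^2\tau\ge2^i\omega_n\sqrt{V_n}$, the main assertion follows.

If $p\ge6$, then $r\le3/2$. By Lemma 4.4(iv), the absolute cumulant sum of $X^{[n]}$ is $\lesssim h^4m/\nu\asymp nV_n\lesssim1$, and the signed sum is zero. Cumulants add over independent summands, which gives the last assertion. $\square$

**Proof of Theorem 3.1:** (i) Write $\kappa(y)=\int K(u)e^{-iuy}du$. The kernel $K$ is rapidly decreasing, has integral one, and has vanishing moments of all positive orders. Since $\sum|\gamma(s)|\le(\sum\delta_{j,2})^2\le D^2$,
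$$E\hat f_n=\int K(u)f(hu)du+O\big((nh)^{-1}\big)=f(0)+O\big(h^\beta+(nh)^{-1}\big).$$
As $f$ is even, $f(\lambda)\le f(0)+C|\lambda|^b$. Lemma 4.3(i) and (4.2) give
$$\operatorname{Var}(\hat f_n)\lesssim(nh)^{-1}\Lambda(h^b)\{1+f(0)/h^b\}+(nh)^{-2}.$$
In both lines of (3.2) we have
$$(nh)^{-1}\Lambda(h^b)\asymp N^{-1}h^{b(2-r)-1}=\rho_n^2,\qquad h^\beta\le\rho_n\le h^b,\qquad(nh)^{-1}=o(\rho_n).$$
This proves the risk bound. By Chebyshev's inequality, both error probabilities of the test are $O(1/t)$ for $t\ge1$.

(ii) We construct two series, with $2\pi f(0)=0$ and $2\pi f(0)=\rho$, whose samples are close in total variation. At the longest time scale the difference is carried by bursts that are unlikely to occur in the sample, in the spirit of Bahadur and Savage [1]. At shorter scales it is hidden in the random amplitudes of bursts present in both series.

Let $\rho$ be $t$ times the rate claimed, with $t\in(0,1)$ fixed and $n$ large. Constants below do not depend on $t$. Let $k_0\le k_1$ be the largest integers with $2^{k_0}\le\rho^{-1/\beta}$ and $2^{k_1}\le\rho^{-1/b}$. Then $2^{k_1}\le n$. For $k_0\le k<k_1$, a range that is empty if $\beta\le2$, put
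$$q_k=\begin{cases}2^{-(3-2r)(k_1-k)/8},&p>6,\\ 2^{-(2r-3)(k-k_0)/8},&p<6,\\ 1/k_1,&p=6,\end{cases}\qquad A_k^2=\rho+4^{-k}q_k .$$
Then $\sum q_k\lesssim1$, $A_k\lesssim2^{-k}$, and $\sum4^kA_k^2\le C_1$ for a constant $C_1>0$. Let $U^k$ be the Haar burst series with parameters $(2^k,A_k^2/q_k^2)$, and let $\nu_k$ be its value of $\nu$. Let $U^*$ be the box burst series with parameters $(2^{k_1},\rho)$. With $G$ from Lemma 4.5, define
$$X^0=G+\sum_kA_kU^k,\qquad X^1=G+\sum_k(A_k^2+\rho)^{1/2}U^k+\rho^{1/2}U^* .$$
The sum of the $H_k$ telescopes by (4.9), so the spectral densities satisfy
$$2\pi f_0=C_1|1-e^{i\lambda}|^2,\qquad2\pi f_1=2\pi f_0+\rho F_{k_0}. \tag{4.12}$$
Now $F_{k_0}$ is a trigonometric polynomial of degree below $2^{k_0}$ with $0\le F_{k_0}\le F_{k_0}(0)=1$. Bernstein's inequality gives $\|\rho F_{k_0}\|_\beta\lesssim\rho2^{k_0\beta}\le1$. By Lemmas 4.4(i) and 4.5, both series have $\sum_j\delta_{j,p}\lesssim1+\sum_k(A_k+q_k)\lesssim1$.

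By Lemma 4.4(iii), deleting $U^*$ changes the law of the sample by at most a constant times
$$n2^{-k_1}(\rho\ell(\rho))^r\lesssim N\rho^{r+1/b} \tag{4.13}$$
in total variation. The right side is at most $t^{r+1/b}$. In the second line of (3.2) this uses $\beta/(2\beta+2r-3)\ge2/(2r+1)$.

After this deletion, the samples differ only in that each $U^k$ is multiplied by $e^{y_k}$, where $0\le y_k\le\rho/(2A_k^2)$. Since $A_k^2/q_k^2\ge4^{-k}$, we have $\nu_k\lesssim\{(k+1)A_k^2/q_k^2\}^r$. Also $A_k^{2r-4}\le(4^{-k}q_k)^{r-2}$. By independence and Lemma 4.4(iii), the divergence between the two samples satisfies
$$\mathrm{KL}\lesssim\sum_k\frac{n\nu_k\rho^2}{2^kA_k^4}\lesssim n\rho^2\sum_{k_0\le k<k_1}(k+1)^r2^{k(3-2r)}q_k^{-r-2}. \tag{4.14}$$
The sum is empty if $\beta\le2$. Let $\beta>2$. If $p\ne6$, then because $r+2\le4$ the sum is dominated by one end of its range. We obtain
$$\begin{aligned}
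p>6:&\quad \mathrm{KL}\lesssim n\rho^2k_1^r\,2^{k_1(3-2r)}\lesssim N\rho^{r+1/2}=t^{r+1/2},\\
p<6:&\quad \mathrm{KL}\lesssim n\rho^2(k_0+1)^r2^{k_0(3-2r)}\lesssim N\rho^{2+(2r-3)/\beta}\le t^2,\\
p=6:&\quad \mathrm{KL}\lesssim n\rho^2k_1^6\lesssim t^2 .
\end{aligned}$$
By Pinsker's inequality, the total variation distance between the samples from $X^0$ and $X^1$ is $O(\sqrt t)$. The error probabilities of any test thus sum to at least $1-O(\sqrt t)$.

(iii) Here $r\le3/2$ and $b=2$. By Lemma 4.4(iv), the absolute cumulant sums of $X^0$ and $X^1$ are at most a constant times
$$\sum_k2^kA_k^4\{1+(q_k/A_k)^{2r}\}+2^{k_1}\rho^{2-r}\lesssim\sum_k\big(8^{-k}+q_k2^{k(2r-3)}\big)+\rho^{3/2-r}\lesssim1.\qquad\square$$

**Proof of Theorem 3.2:** By (4.1), $\mathcal C_\infty$ is contained in $\mathcal C_2$ with a larger $D$. This gives the upper bound for $p>6$. For $p<6$, estimate $f(0)$ by $(2\pi)^{-1}\{\hat\gamma(0)+2\hat\gamma(1)\}$, where $\hat\gamma(s)=n^{-1}\sum_{t=s+1}^nX_tX_{t-s}$ is the usual sample autocovariance [4]. The products $X_tX_{t-s}$ have summable dependence measures of order two. By (4.1), the mean squared error is $O(1/n)$ uniformly, and Chebyshev's inequality applies as before.

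For the lower bounds, use the preceding construction with $k_0=0$ and $b=2$. Since $F_0=1$, (4.12) shows that the autocovariances of both series vanish beyond lag one. For $p>6$, the bounds on (4.13) and (4.14) are unchanged. For $p<6$ and $\rho=tn^{-1/2}$, (4.13) tends to zero because $r>3/2$, while (4.14) is $O(n\rho^2)=O(t^2)$. $\square$
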